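\documentclass[12pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title[Polynomial Estimators for Non-Smooth Functions]{Polynomial Estimators Need Large Degree\\ to Learn Non-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Imaizumi and Fukumizu showed that deep neural networks (DNNs) estimate piecewise smooth functions at almost the minimax rate, whereas estimators that are linear in the responses can fail to do so. We determine how far this separation extends by allowing all polynomials of degree $k$ in the responses. For $D$-dimensional inputs, $\beta$-smooth pieces and $\alpha$-smooth boundaries with $\alpha\ge1$, the minimax error at degree $k$ is
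\[
\max\big\{n^{-2\beta/(2\beta+D)},\ n^{-\alpha/(\alpha+D-1)},\ (k^{2D}n)^{-1/(D+1)}\big\}
\]
up to logarithmic factors, uniformly in $k$. Hence no fixed degree improves on the linear rate, and for $\beta>1/2$ the degree needed to match DNNs is an explicit power of $n$. For twice differentiable planar images it is $n^{1/4}$. At fixed degree we find the rate up to constants for every $\alpha>0$. This sharpens the known lower bound for linear estimators and corrects the published phase diagram. The upper bound for growing $k$ rests on a general theorem that converts any bounded estimator in a Gaussian model of small entropy into a polynomial whose degree is nearly the signal-to-noise ratio.
\end{abstract}

\maketitle

\section{Introduction}

A common way to explain the success of \textit{deep neural networks} (DNNs) is to exhibit a regression problem on which they converge faster than a whole family of competitors. Imaizumi and Fukumizu \cite{IF19} did so for \textit{piecewise smooth functions} on $[0,1]^D$. If the function is $\beta$-smooth on each piece and the boundaries are $\alpha$-smooth, DNNs attain the minimax rate
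\begin{align}\label{eq:rn}
r_n:=\max\big\{n^{-2\beta/(2\beta+D)},\ n^{-\alpha/(\alpha+D-1)}\big\}
\end{align}
up to logarithmic factors. Their competitors are the \textit{linear estimators}, such as kernel ridge regression and series estimators. The journal version \cite{IF22} bounds the error of these from below by $n^{-\alpha/(2\alpha+D-1)}$. Comparisons of the same kind have been made for other function classes \cite{Suz19,HS20}.

These comparisons use linearity in an essential way, so they do not tell us how much nonlinearity the problem requires. A quadratic or cubic correction to a kernel method might already close part of the gap. One might also expect degree $O(\log n)$ to close all of it, since polynomials of that degree often match the best efficient estimators in high-dimensional statistics \cite{SW22}.

We show that neither happens, and we find the trade-off between degree and error. Let $\mE_n(k)$ be the minimax error among estimators that are polynomials of degree at most $k$ in the responses, with arbitrary dependence on the inputs. For $\alpha\ge1$, we prove that $\mE_n(k)$ equals
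\[
\max\big\{r_n,\ k^{-2D/(D+1)}\,n^{-1/(D+1)}\big\}
\]
up to logarithmic factors, for all $n$ and $k$.

Our contributions are the following.
\begin{itemize}
\item We extend the advantage of DNNs from linear estimators to all polynomial estimators of degree $n^{\gamma-\epsilon}$, with an explicit $\gamma$, and we show that it ends at degree $n^{\gamma+o(1)}$ (Theorems \ref{thm:lower} and \ref{thm:upper}, Table \ref{table:rates}).
\item We determine the rate of linear estimators, and of every fixed degree, up to constants for all $\alpha,\beta>0$ (Theorems \ref{thm:lower} and \ref{thm:linear}). For $\alpha\ge1$ they are optimal exactly when $\beta\le1/2$. For $\alpha<1$ their rate depends on whether a piece may be cut out by more than one hypersurface.
\item We give a general construction of polynomial estimators in Gaussian models (Theorem \ref{thm:general}). Its degree does not depend on the dimension of the observation.
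\end{itemize}
The proofs are collected in the supplementary material.

\begin{table}[htbp]
\begin{center}
\begin{small}
\begin{tabular}{lcc}
\toprule
Estimator & Rate & $D=\alpha=\beta=2$\\
\midrule
Linear, or any fixed degree & $n^{-1/(D+1)}$ & $n^{-1/3}$\\
Degree $k\le n^\gamma$ & $(k^{2D}n)^{-1/(D+1)}$ & $k^{-4/3}n^{-1/3}$\\
Degree $k\ge n^\gamma$ & $r_n$ & $n^{-2/3}$\\
DNNs \cite{IF19} & $r_n$ & $n^{-2/3}$\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\caption{Rates up to logarithmic factors for $\alpha\ge1$ and $\beta>1/2$. The exponent $\gamma$ is given in \eqref{eq:gamma}. In the last column, $\gamma=1/4$.\label{table:rates}}
\end{table}

\subsection{Notation}

Put $I:=[0,1]$, $d:=D-1$ and $[N]:=\{1,\dots,N\}$. We write $|\cdot|$ for the Euclidean norm and $\mone_A$ for the indicator of $A$. For functions on $I^D$, $\|\cdot\|$ is the $L^2(P_X)$ norm unless stated otherwise. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the function class, the noise level and the bounds on the input density, but never on $n$ or $k$.

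\section{Regression with Piecewise Smooth Functions}

\subsection{Regression Model}

Let $D\ge2$. We observe $n$ independent pairs
\begin{align}\label{eq:reg}
Y_i=f(X_i)+\xi_i,\qquad X_i\sim P_X,\qquad \xi_i\sim N(0,\sigma^2),
\end{align}
where $\sigma>0$ and $\xi_i$ is independent of $X_i$. The distribution $P_X$ on $I^D$ is fixed, and its density is bounded away from zero and infinity. We write $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. The generalization error of an estimator is $\Ep_f\|\hat f-f\|^2$.

\subsection{The Function Class}

We use the class of \cite{IF19}, which builds on the horizon functions of \cite{PV18}.

\textbf{(i). Smooth Functions.} Let $H^\beta_F(I^D)$ be the ball of radius $F$ in the H\"older space of order $\beta>0$ (see Appendix \ref{sec:facts}). The radius is a constant, large enough in terms of $D$.

\textbf{(ii). Pieces.} A \textit{basis piece} is a set of the form
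\[
\{x\in I^D: x_j\ge h(x_{-j})\}\quad\text{or}\quad\{x\in I^D: x_j\le h(x_{-j})\},\qquad j\in[D],\ h\in H_F^\alpha(I^{d}),
\]
where $x_{-j}$ omits the $j$-th coordinate. A \textit{piece} is an intersection of $J$ basis pieces, which need not be distinct.

\textbf{(iii). Piecewise Smooth Functions.} For $M,J\ge1$ and $\alpha,\beta>0$, let
\[
\mF=\mF_{M,J,\alpha,\beta}:=\Big\{\sum_{m\in[M]}f_m\mone_{R_m}:\ f_m\in H^\beta_F(I^D),\ R_m\text{ is a piece}\Big\}.
\]
In \cite{IF19}, a basis piece must also be the part of an embedded ball that lies in $I^D$. This condition does not affect our results: the upper bounds do not use it, and the basis pieces in the lower bounds satisfy it.

We use one known statistical result (\cite[Theorem 3]{IF19}; its two terms go back to \cite{Sto82} and \cite{KT93}). Every estimator satisfies
\begin{align}\label{eq:minimax}
\sup_{f\in\mF}\Ep_f\|\hat f-f\|^2\gtrsim r_n .
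\end{align}

\section{Polynomial Estimators and Theoretical Analysis}

\subsection{Polynomial Estimators}

An estimator has \textit{degree at most $k$} if it can be written as
\begin{align}\label{eq:poly}
\hat f(x)=\sum_{a_1+\dots+a_n\le k}\Psi_{a}(x;X)\,Y_1^{a_1}\cdots Y_n^{a_n},
\end{align}
where the coefficients $\Psi_a(\cdot\,;X)\in L^2(P_X)$ are arbitrary measurable functions of the inputs. The case $k=1$ contains the linear estimators of \cite{IF19}. For $k\ge1$, define
\[
\mE_n(k):=\inf_{\hat f\text{ of degree}\le k}\ \sup_{f\in\mF}\ \Ep_f\|\hat f-f\|^2 .
\]
The coefficients may also depend on independent randomness, because averaging over it preserves the degree and does not increase the error.

The rates involve the exponent
\begin{align}\label{eq:kappa}
\kappa:=\begin{cases}
D&\text{if }\alpha\ge1,\\
1+(D-1)/\alpha&\text{if }\alpha<1\text{ and }J=1,\\
D/\alpha&\text{if }\alpha<1\text{ and }J\ge2.
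\end{cases}
\end{align}
A linear estimator needs about $b^{-\kappa}$ degrees of freedom to bring its squared bias at the boundaries down to $b$.

\subsection{Lower Bound}

Our first result applies to all degrees and all parameters of the class.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all $n,k\ge1$,
\[
\mE_n(k)\ge c\max\big\{r_n,\ (k^{2\kappa}n)^{-1/(\kappa+1)}\big\}.
\]
\end{theorem}

The proof extracts a linear estimator from a polynomial one by differentiating with respect to the height of the signal. This does not increase the variance, and Bernstein's inequality for polynomials shows that it multiplies the bias by at most $k$. Restricting to a line and applying such an inequality is the polynomial method of complexity theory \cite{NS94,Pat92}.

For $\alpha\ge1$, the second term already holds for the functions $t\mone_A$, where $|t|\le1$ and $A$ is a half-space. It is therefore caused by a family with only $D+1$ parameters.

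\subsection{Upper Bounds}

At fixed degree, a linear estimator attains the lower bound.

\begin{theorem}\label{thm:linear}
There is a constant $C$ such that, for all $n\ge1$,
\[
\mE_n(1)\le C\max\big\{n^{-2\beta/(2\beta+D)},\ n^{-1/(\kappa+1)}\big\}.
\]
\end{theorem}

The next theorem shows that the dependence on $k$ is also sharp.

\begin{theorem}\label{thm:upper}
Suppose $\alpha\ge1$. There is a constant $C$ such that, for all $n\ge2$ and $k\ge1$,
\[
\mE_n(k)\le C\max\big\{r_n,\ (k^{2D}n)^{-1/(D+1)}\big\}(\log n)^{66}.
\]
\end{theorem}

We have not tried to reduce the power of the logarithm.

The estimator starts from familiar parts. It is linear at coarse scales and thresholds multiwavelet coefficients \cite{Alp93,DJ98} at intermediate scales. On each smallest cube it selects a model with polynomial boundaries, in the spirit of wedgelets and surflets \cite{Don99,CWBB09}. The difficulty is the selection. It compares $n^C$ strongly correlated candidates, so a product of pairwise tests has far too large a degree. The following result removes this difficulty.

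\begin{theorem}\label{thm:general}
There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$ be an integer and let $1\le R\le e^H$. Let $c_1,\dots,c_N\in\R^p$ satisfy $N\le e^H$ and $|c_i|\le R$. Let $\psi$ be a measurable map from $\R^p$ to the unit ball of a separable Hilbert space $\mH$. Then there is a polynomial $P:\R^p\to\mH$ of degree at most $RH^{24}$ such that, with $\zeta\sim N(0,\mathrm{Id}_p)$,
\[
\Ep\|P(\theta+\zeta)-v\|_{\mH}^2\le2\,\Ep\|\psi(\theta+3H^4\zeta)-v\|_{\mH}^2+e^{-H}
\]
for every $v\in\mH$ and every $\theta$ with $\min_i|\theta-c_i|\le H$.
\end{theorem}

Thus a polynomial performs as well as any given estimator does at a higher noise level. We apply the theorem with $H\asymp\log n$. The increase of the noise is then polylogarithmic, and the degree is the signal-to-noise ratio $R$ up to logarithmic factors.

The proof approximates a Gaussian smoothing of $\psi$ by a Hermite polynomial near each $c_i$, and joins these polynomials by a polynomial partition of unity. The partition uses the isolation method \cite{VV86}, as in the probabilistic polynomials for the OR function \cite{BRS91,Tar93}, together with the ball-growing argument \cite{Awe85}. Its weights can be negative and very large. This is harmless, because the local polynomials approximate one common function to a still higher precision.

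\section{Discussion: How Nonlinear Must an Optimal Estimator Be?}

\subsection{The Degree Needed to Match DNNs}

Solving $(k^{2D}n)^{-1/(D+1)}=r_n$ gives $k=n^\gamma$, where
\begin{align}\label{eq:gamma}
\gamma:=\min\Big\{\frac{2\beta-1}{2(2\beta+D)},\ \frac{D\alpha-D+1}{2D(\alpha+D-1)}\Big\}.
\end{align}
Theorems \ref{thm:lower} and \ref{thm:upper} then yield the following.

\begin{corollary}\label{cor:degree}
Suppose $\alpha\ge1$ and $\beta>1/2$. Then $\gamma>0$, and a sequence of degrees $k_n$ satisfies $\mE_n(k_n)\le n^{o(1)}r_n$ if and only if $k_n\ge n^{\gamma-o(1)}$.
\end{corollary}

In particular, the DNN estimator of \cite{IF19} is faster by a power of $n$ than every estimator of degree $n^{\gamma-\epsilon}$. The exponent $\gamma$ increases with the smoothness and tends to $1/2$ as $\alpha,\beta\to\infty$.

The corollary also constrains iterative methods. Consider $T$ rounds, each of which is a polynomial map of degree at most $q\ge2$ in the current state and $Y$, started from a state that does not depend on $Y$. The output has degree at most $q^T$, whatever the dimension of the state. One example is gradient descent for the squared loss on a network of fixed depth with a polynomial activation, when the step sizes do not depend on $Y$. Another is a stack of linear attention layers. Such a method needs $T\ge(\gamma-o(1))\log n/\log q$ to match DNNs. With $T=o(\log n)$, it cannot improve the exponent of linear estimators at all.

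\subsection{Non-Optimality of Linear Estimators}

Since $\kappa>(D-1)/\alpha$, the term $n^{-1/(\kappa+1)}$ exceeds $n^{-\alpha/(\alpha+D-1)}$ by a power of $n$. Theorems \ref{thm:lower} and \ref{thm:linear} therefore give the complete phase diagram at fixed degree.

\begin{corollary}\label{cor:phase}
For all $\alpha,\beta>0$ and every fixed $k$, the error $\mE_n(k)$ is of the exact order
\[
\max\big\{n^{-2\beta/(2\beta+D)},\ n^{-1/(\kappa+1)}\big\}.
\]
It is $O(r_n)$ if and only if $\beta\le D/(2\kappa)$. For $\alpha\ge1$, this condition is $\beta\le1/2$.
\end{corollary}

The lower bound $n^{-\alpha/(2\alpha+D-1)}$ of \cite[Proposition 15]{IF22} equals $n^{-1/(\kappa+1)}$ when $\alpha=1$, and when $\alpha<1$ and $J=1$. In all other cases it is smaller by a power of $n$.

The introduction of \cite{IF22} describes linear estimators as having the same rate as DNNs wherever that bound gives no separation. This is not the case. For $D=2$, $\alpha=4$ and $\beta=3/4$, the earlier bound is $n^{-4/9}$ and the rate of DNNs is $n^{-3/7}$, but the linear rate is $n^{-1/3}$. Our proof for $\alpha\ge1$ uses only half-spaces, so it also applies to the slightly different class of \cite{IF22}.

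\subsection{Interpretation and Related Studies}

The new term in the rate can be written as
\[
k^{-2}\,(n/k^2)^{-1/(\kappa+1)},
\]
which is the error of the best linear estimator for jumps of height $1/k$. A polynomial of degree $k$ that behaves well for all heights in $[-1,1]$ cannot change its behavior between the heights $0$ and $c/k$. It must therefore treat faint edges linearly. Theorem \ref{thm:upper} shows that this is the only obstruction when $\alpha\ge1$. A ReLU unit does not face it, since it can place a threshold at any height.

The suboptimality of linear estimators for images goes back to \cite{KT93}, and its general explanation by convex hulls is developed in \cite{DJ98,HS20}. The exponent $1/(D+1)$ is familiar from the behavior of linear smoothers at a flat discontinuity \cite{Can03}, and it agrees with the Kolmogorov widths of half-space dictionaries \cite{SX24}. Our average over half-spaces is the one used in discrepancy theory \cite{Ale90}. The case $\alpha<1$, $J=1$, $k=1$ of Theorem \ref{thm:lower} is the bound of \cite{IF22}. To our knowledge, the dependence on the degree in both directions, the change of the linear rate at $J=2$, and Theorem \ref{thm:general} are new.

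Lower bounds against polynomials are often read as evidence of computational hardness \cite{SW22}. Theorem \ref{thm:lower} should not be read in that way, since wavelet thresholding is fast and already beats the linear rate when $\alpha\ge1$ and $\beta>1/2$. Reconstruction on trees is another tractable problem that requires a polynomially large degree \cite{KM22}.

\section{Conclusion}

The advantage of DNNs for piecewise smooth functions extends well beyond linear estimators. For $\alpha\ge1$ and $\beta>1/2$, it holds against every polynomial estimator of degree $n^{\gamma-\epsilon}$ and disappears at degree $n^{\gamma+o(1)}$, and the rate at each intermediate degree is determined up to logarithmic factors. For $\alpha<1$, our bounds give the exact order at fixed degree and the exact exponent at degree $n^{o(1)}$. We have not proved a matching upper bound for larger degrees in that range.

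\newpage
\appendix

\begin{center}
{\Large\bf Supplementary material}
\end{center}

\section{Additional definitions and standard facts}\label{sec:facts}

\textbf{H\"older Norms.} We use the norm
\[
\max_{|a|\le\lfloor\beta\rfloor}\sup_x|\partial^af(x)|+\max_{|a|=\lfloor\beta\rfloor}\sup_{x\ne x'}\frac{|\partial^af(x)-\partial^af(x')|}{|x-x'|^{\beta-\lfloor\beta\rfloor}},
\]
where $|a|$ is the order of the multi-index $a$. On a cube of side $s$, a function in $H^\beta_F$ is uniformly within $Cs^\beta$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$. For a dyadic number $s\le1$, let $V_s$ be the space of functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each dyadic cube of side $s$.

\textbf{Univariate Polynomials.} If $q$ has degree at most $k$ and $|q|\le1$ on $[-1,1]$, the inequalities of Bernstein and Chebyshev \cite{DL93} give
\begin{align}\label{eq:bern}
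|q'(0)|\le k,\qquad |q(x)|\le(2|x|)^k\quad(|x|\ge1).
\end{align}
Both extend to Hilbert-valued polynomials by taking inner products with unit vectors.

For $0<\tau\le R'$ and $0<\eta<1/2$, there is a \textit{step polynomial} $T$ of degree at most $C(R'/\tau)\log(1/\eta)$ such that
\begin{align}\label{eq:step}
0\le T\le1\text{ on }[-R',R'],\qquad T\le\eta\text{ on }[-R',-\tau],\qquad T\ge1-\eta\text{ on }[\tau,R'].
\end{align}
Indeed, Jackson's theorem applied to a ramp gives \eqref{eq:step} with $\eta=1/4$ and degree $CR'/\tau$. One then composes with $u\mapsto\Pr(\mathrm{Bin}(m,u)\ge m/2)$ for $m\asymp\log(1/\eta)$, as in \cite{DGJSV10}.

\textbf{Hermite Expansions.} Let $\zeta,\zeta'$ be independent standard Gaussian vectors. A square integrable Hilbert-valued function has an orthogonal expansion $g=\sum_{j\ge0}g_j$ into Hermite components of degree $j$. We use three facts \cite{Jan97}, with norms taken under the law of $\zeta$.
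\begin{itemize}
\item[(H1)] $\Ep\, g_j(az+\sqrt{1-a^2}\,\zeta')=a^jg_j(z)$ for $0\le a\le1$.
\item[(H2)] The directional derivative $\partial_ug_j$ is a component of degree $j-1$, and $\|\partial_ug_j\|_{L^2}\le\sqrt j\,|u|\,\|g_j\|_{L^2}$.
\item[(H3)] A polynomial $g$ of degree at most $m$ satisfies $\|g\|_{L^4}\le3^{m/2}\|g\|_{L^2}$.
\end{itemize}
The Hilbert-valued statements follow from the scalar ones in coordinates, using Minkowski's inequality for (H3).

\section{Proof of Theorem \ref{thm:lower}}

Given functions $\Psi_i=\Psi_i(\cdot\,;X)$ for $i\in[n]$, write
\[
Af:=\sum_{i\in[n]}f(X_i)\Psi_i,\qquad \Err f:=Af-f,\qquad V:=\Ep\sum_{i\in[n]}\|\Psi_i\|^2 .
\]
The linear estimator $\sum_iY_i\Psi_i$ has squared bias $\Ep\|\Err f\|^2$ and variance $\sigma^2V$.

\subsection{Linearize a polynomial estimator}

\begin{lemma}\label{lem:linearize}
Suppose an estimator of degree at most $k$ has error at most $r$ for every $f\in\mF$. Then there are $\Psi_1,\dots,\Psi_n$ such that $\sigma^2V\le r$, and $\Ep\|\Err f\|^2\le k^2r$ for every $f\in\mF$.
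\end{lemma}

\begin{proof}
Write $\hat f[y]$ for the value of the estimator at the response vector $y$. For fixed $X$, the map $\mu(y):=\Ep_\xi\hat f[y+\xi]$ is a polynomial of degree at most $k$. Set $\Psi_i:=\partial_i\mu(0)$. Gaussian integration by parts gives $\sigma\Psi_i=\Ep_\xi[(\xi_i/\sigma)\hat f[\xi]]$. The variables $\xi_i/\sigma$ are orthonormal, so Bessel's inequality yields
\[
\sigma^2V\le\Ep\|\hat f[\xi]\|^2\le r,
\]
where the last step uses $0\in\mF$.

Fix $f\in\mF$ and let $q(t):=\mu(tf(X_1),\dots,tf(X_n))-tf$. For $|t|\le1$ we have $tf\in\mF$, and hence $\Ep\|q(t)\|^2\le r$ by Jensen's inequality. Thus $q$ is a polynomial of degree at most $k$ with values in the Hilbert space $L^2(P_X^{\otimes n}\otimes P_X)$, and its norm is at most $\sqrt r$ on $[-1,1]$. Since $q'(0)=\Err f$, the claim follows from \eqref{eq:bern}.
\end{proof}

\subsection{Bound the variance of an estimator with small bias}

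\begin{lemma}\label{lem:tradeoff}
There are constants $b_0,c>0$ with the following property. If $0<b\le b_0$ and $\Ep\|\Err f\|^2\le b$ for every $f\in\mF$, then $V\ge cb^{-\kappa}/n$.
\end{lemma}

\begin{proof}
In this proof, norms and inner products refer to the Lebesgue measure on $I^D$. This changes only the constants.

\textbf{Case 1: $\alpha\ge1$.} Let $\Omega$ be the set of unit vectors $\omega$ with $\omega_D\ge\max_j|\omega_j|$. For $\omega\in\Omega$ and $|t|\le\sqrt D$, the function $\chi_{\omega,t}(x):=\mone\{\langle\omega,x\rangle\ge t\}$ belongs to $\mF$. The choice $t=-\sqrt D$ gives the constant $1$. The plane waves $e_u(x):=\exp(\mathrm i\langle u,x\rangle)$ satisfy
\[
e_{s\omega}=e^{-\mathrm is\sqrt D}+\mathrm is\int_{-\sqrt D}^{\sqrt D}e^{\mathrm ist}\chi_{\omega,t}\,dt\qquad\text{on }I^D.
\]
Apply $\Err$ to both sides, and use Plancherel's theorem in $t$ for each fixed $(X,x)$. For $\Lambda\ge1$, this gives
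\[
\int_0^\Lambda\Ep\|\Err e_{s\omega}\|^2ds\lesssim\Lambda b+\Lambda^2\int_{-\sqrt D}^{\sqrt D}\Ep\|\Err\chi_{\omega,t}\|^2dt\lesssim\Lambda^2b .
\]
The set $\Xi:=\{s\omega:0\le s\le\Lambda,\ \omega\in\Omega\}$ has volume $\asymp\Lambda^D$. In polar coordinates,
\[
\frac1{\vol\Xi}\int_\Xi\Ep\|\Err e_u\|^2du\lesssim\Lambda^{-D}\Lambda^{D-1}\Lambda^2b=\Lambda b .
\]
Take $\Lambda=c'/b$, with $c'$ so small that the left side is at most $1/4$. We have $\Lambda\ge1$ if $b_0\le c'$. Let $G(z):=(\vol\Xi)^{-1}\int_\Xi e_u(z)du$, so that $\|G\|_{L^2(\R^D)}^2=(2\pi)^D/\vol\Xi$. Since $\|e_u\|=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac12&\le\Big|\frac1{\vol\Xi}\int_\Xi\Ep\langle Ae_u,e_u\rangle\,du\Big|
=\Big|\Ep\sum_{i\in[n]}\int_{I^D}\Psi_i(x)G(X_i-x)dx\Big|\lesssim\sqrt{nV}\,\Lambda^{-D/2}.
\end{align*}
Hence $V\gtrsim b^{-D}/n$.

\textbf{Preparation for $\alpha<1$.} Let $E_j\subset I^D$ be finitely many disjoint sets, each of volume at most $v$, with total volume $v_0\ge2^{-D}$. We claim that
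\begin{align}\label{eq:disjoint}
\sum_j\Ep\|\Err\mone_{E_j}\|^2\le v_0/4\quad\Longrightarrow\quad V\gtrsim\frac1{nv}.
\end{align}
The hypothesis and the Cauchy--Schwarz inequality give $\sum_j\Ep\langle A\mone_{E_j},\mone_{E_j}\rangle\ge v_0/2$. Each $X_i$ lies in at most one $E_j$, so the same sum is at most $\Ep\sum_i\|\Psi_i\|\sqrt v\le\sqrt{nVv}$. This proves \eqref{eq:disjoint}.

Let $1/\ell$ be an integer and put $\delta:=c_0\ell^\alpha$. Fix a smooth function $w:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For a grid cube $Q$ of side $\ell$, in any dimension, let $w_Q$ be the tensor product of copies of $w$ rescaled to $Q$. If the constant $c_0$ is small, then $\delta\sum_Q\epsilon_Qw_Q$ has H\"older norm of order $\alpha$ at most $1$ for all $\epsilon_Q\in\{0,1\}$.

\textbf{Case 2: $\alpha<1$ and $J=1$.} For $t\in\delta\Z\cap[0,1]$ and grid cubes $Q\subset I^d$, let
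\[
E_{Q,t}:=\{x\in I^D:0\le x_D-t<\delta w_Q(x_{-D})\}.
\]
These sets are disjoint, each has volume at most $\delta\ell^d$, and their total volume is at least $2^{-d}$. The function
\[
\mone\Big\{x_D\ge t+\delta\sum_Q\epsilon_Qw_Q(x_{-D})\Big\}=\mone\{x_D\ge t\}-\sum_Q\epsilon_Q\mone_{E_{Q,t}}
\]
belongs to $\mF$. Take the $\epsilon_Q$ to be independent fair bits. Bessel's inequality for the orthonormal variables $2\epsilon_Q-1$ gives $\sum_Q\Ep\|\Err\mone_{E_{Q,t}}\|^2\lesssim b$. The sum over $Q$ and $t$ is therefore $O(b/\delta)$. If $b_0$ is small, we can choose $\ell$ so that $\delta\asymp b$ and the hypothesis of \eqref{eq:disjoint} holds. With $v=\delta\ell^d$, we obtain $V\gtrsim b^{-1-d/\alpha}/n$.

\textbf{Case 3: $\alpha<1$ and $J\ge2$.} For $t\in\delta\Z\cap[0,2]$, put $z:=x_1+x_2-t$. Let $K$ range over the grid intervals of $I$ and $Q$ over the grid cubes of $I^d$. The sets
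\[
\Big\{z\ge\delta\sum_Q\epsilon_Qw_Q(x_{-1})\Big\},\qquad\Big\{z\ge\delta\sum_K\epsilon'_Kw_K(x_1)\Big\}
\]
are basis pieces for the first and the second coordinate, respectively. The indicator of their intersection belongs to $\mF$. It is affine in $\epsilon$ and in $\epsilon'$, and the coefficient of $\epsilon_Q\epsilon'_K$ is the indicator of
\[
E_{K,Q,t}:=\big\{x\in K\times Q:0\le z<\delta\min\{w_K(x_1),w_Q(x_{-1})\}\big\}.
\]
These sets are disjoint and have volume at most $\ell^D$. Their union contains the part of each cube $K\times Q$ where both bumps equal $1$, so their total volume is at least $2^{-D}$. Bessel's inequality for the variables $(2\epsilon_Q-1)(2\epsilon'_K-1)$ bounds the sum in \eqref{eq:disjoint} by $O(b/\delta)$. Choosing $\delta\asymp b$ as before, with $v=\ell^D$, we obtain $V\gtrsim b^{-D/\alpha}/n$.
\end{proof}

\subsection{Combine the two lemmas}

Let $r<\infty$ be the worst-case error of an estimator of degree at most $k$. By \eqref{eq:minimax}, $r\gtrsim r_n$. If $k^2>n$, then $(k^{2\kappa}n)^{-1/(\kappa+1)}\le1/n\le r_n$, and nothing more is needed.

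Suppose $k^2\le n$. If $k^2r>b_0$, then $r\gtrsim k^{-2}\ge(k^{2\kappa}n)^{-1/(\kappa+1)}$. Otherwise, Lemmas \ref{lem:linearize} and \ref{lem:tradeoff} with $b=k^2r$ give
\[
r\ge\sigma^2V\gtrsim(k^2r)^{-\kappa}/n .
\]
Solving for $r$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:linear}}

Let $\mathcal V\subset L^2(P_X)$ be a finite-dimensional space with orthonormal basis $(\phi_j)$. Each empirical coefficient $n^{-1}\sum_iY_i\phi_j(X_i)$ is unbiased and has variance at most $((MF)^2+\sigma^2)/n$. The series estimator is linear and satisfies
\begin{align}\label{eq:series}
\Ep_f\|\hat f-f\|^2\lesssim\operatorname{dist}(f,\mathcal V)^2+\dim\mathcal V/n .
\end{align}

Suppose first that $\alpha\ge1$ or $J\ge2$, and put $a:=\min\{\alpha,1\}$. The dyadic cubes of side $s$ that meet a boundary graph of $f$ have total volume $O(s^a)$. Hence $\operatorname{dist}(f,V_s)^2\lesssim s^{2\beta}+s^a$, while $\dim V_s\asymp s^{-D}$. Optimizing \eqref{eq:series} over $s$ gives the claim, since $\kappa=D/a$.

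Now let $\alpha<1$ and $J=1$. Put $\bar\kappa:=\max\{\kappa,D/(2\beta)\}$ and $r:=n^{-1/(\bar\kappa+1)}$, which is the asserted rate. Fix an integer $m\ge\max\{1/(2\beta),2\beta/\alpha\}$, and consider one summand $g\chi$ of $f$, where $\chi$ is the indicator of a basis piece.

For $j\in[m]$, choose a piecewise polynomial $g_j$ on dyadic cubes of side $\asymp r^{j/(2\beta m)}$ such that $\sup|g-g_j|^2\lesssim r^{j/m}$, and set $g_0:=0$. Choose also $\chi_j$ with $\|\chi-\chi_j\|^2\lesssim r^{j/m}$ that is constant on dyadic boxes of side $\asymp r^{j/m}$ along the axis of the basis piece and of side $\asymp r^{j/(\alpha m)}$ along the other axes. Then
\[
g\chi-\sum_{j\in[m]}(g_j-g_{j-1})\chi_{m+1-j}=(g-g_m)\chi+\sum_{j\in[m]}(g_j-g_{j-1})(\chi-\chi_{m+1-j}),
\]
and each term on the right has squared norm $O(r)$.

The $j$-th term of the sum on the left lies in a space of piecewise polynomials that depends only on $j$ and the axis. Its dimension is $O(r^{-\Phi(j/m,\,(m+1-j)/m)})$, where
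\[
\Phi(s,t):=d\max\{s/(2\beta),\,t/\alpha\}+\max\{s/(2\beta),\,t\}.
\]
The function $\Phi$ is convex. By the choice of $m$, we have $\Phi(1/m,1)=\kappa$ and $\Phi(1,1/m)=D/(2\beta)$. All these dimensions are therefore $O(r^{-\bar\kappa})=O(nr)$. Let $\mathcal V$ be the sum of the spaces over $j\in[m]$ and the $D$ axes. Then \eqref{eq:series} is $O(r)$. \qed

\section{Proof of Theorem \ref{thm:upper}}

We use Theorem \ref{thm:general}, which is proved in Appendix \ref{sec:general}. We may assume that $n$ is large. For a real number $k_0\in[1,\sqrt n]$, put
\[
r:=\max\big\{r_n,\ (k_0^{2D}n)^{-1/(D+1)}\big\}.
\]
We construct an estimator with degree at most $k_0(\log n)^{26}$ and error $O(r(\log n)^{14})$. For $k\ge(\log n)^{26}$, the theorem follows by taking $k_0=\min\{k/(\log n)^{26},\sqrt n\}$. For smaller $k$, it follows from Theorem \ref{thm:linear}.

\subsection{Decompose the function into blocks}

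Let $\rho$ be the largest dyadic number not exceeding $(nr)^{-1/D}$, and let $\ell$ be the largest dyadic number not exceeding $\max\{(nr)^{-1/d},n^{-1/D}\}$. Here a dyadic number is an integer power of $2$. Since $1/n\le r\le1$, we have $\ell\le\rho\le1$. The definition of $r$ gives
\begin{gather}
\rho^{-D}/n+\ell^{-d}/n+\rho^{2\beta}+\rho/k_0^2\lesssim r,\label{eq:scales1}\\
\ell^{\alpha+d}+\ell^{2\beta+D}\lesssim1/n,\qquad1\lesssim n\ell^D\lesssim k_0^2.\label{eq:scales2}
\end{gather}
To check \eqref{eq:scales2}, note that it is immediate from $\alpha\ge1$ when $\ell\asymp n^{-1/D}$. When $\ell\asymp(nr)^{-1/d}$, use $r\ge r_n$ for the first bound, and $n\ell^D\asymp\ell/r\le\rho/r$ for the last.

We split $L^2(P_X)$ into $V_\rho$ and mutually orthogonal \textit{blocks} of two kinds.
\begin{itemize}
\item Let $Q$ be a dyadic cube of side $s\in(\ell,\rho]$. Take an orthonormal basis of the functions in $V_{s/2}$ that are supported on $Q$ and orthogonal to $V_s$. Each basis element $\phi$ spans a \textit{coefficient block}. There are $O(1)$ of them for each $Q$, and $\sup|\phi|\lesssim s^{-D/2}$ by the equivalence of norms on polynomials.
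\item Let $Q$ be a dyadic cube of side $\ell$. The functions supported on $Q$ and orthogonal to $V_\ell$ form a \textit{leaf block}.
\end{itemize}
The total number of blocks is $O(\ell^{-D})=O(n)$.

\subsection{Discretize the class on a leaf}

Fix a representation of each $f\in\mF$, and let $Q$ have side $\ell$. The \textit{type} of $f$ on $Q$ consists of the following data: the axis and the side of each basis piece; the Taylor coefficients of order less than $\alpha$ of each boundary function, at the center of the projection of $Q$; and the Taylor coefficients of order less than $\beta$ of each $f_m$, at the center of $Q$. All coefficients are rounded to $n^{-1}\Z$. There are at most $n^{C_1}$ types. Let $\mathcal G_Q\subset\mF$ contain one representative of each.

Suppose $f$ has the type of $g\in\mathcal G_Q$. Then corresponding boundary functions differ by $O(\ell^\alpha+1/n)$ on the projection of $Q$, and corresponding smooth parts differ by $O(\ell^\beta+1/n)$ on $Q$. Hence
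\[
|f-g|\mone_Q\le\Delta_{Q,g}:=C(\ell^\beta+1/n)\mone_Q+C\mone_{Z},
\]
where $Z\subset Q$ is a union of $MJ$ strips of thickness $O(\ell^\alpha+1/n)$ around the boundary graphs of $g$. The function $\Delta_{Q,g}$ is bounded and does not depend on $f$. By \eqref{eq:scales2}, $\|\Delta_{Q,g}\|^2\lesssim1/n$.

Let $\mathcal D$ be the event that the following two statements hold.
\begin{itemize}
\item Every dyadic cube of side $s\ge\ell$ contains at most $C_2ns^D\log n$ inputs.
\item For every leaf $Q$ and every $g\in\mathcal G_Q$, we have $\sum_i\Delta_{Q,g}(X_i)^2\le C_2\log n$.
\end{itemize}
This event depends only on $X$. For a large constant $C_2$, Chernoff's bound and a union bound give $\Pr(\mathcal D^c)\le n^{-3}$. Put $H:=\lceil(C_1+3)\log n\rceil$.

\subsection{Estimate each block by a polynomial}

Consider a block attached to a cube of side $s$, and let $v$ be the projection of $f$ onto it. We construct an estimator $\hat v$ with values in the block and degree at most $k_0(\log n)^{26}$, such that
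\begin{align}\label{eq:block}
\Ep_f\big[\|\hat v-v\|^2\mone_{\mathcal D}\big]\lesssim\min\Big\{\|v\|^2,\ \Big(\frac1n+\frac{s^D}{k_0^2}\Big)(\log n)^{14}\Big\}+n^{-3}.
\end{align}

\textbf{Step 1. Thresholding.} Suppose a preliminary estimator $\bar v$ satisfies $\Pr(\|\bar v-v\|>t)\le2n^{-3}$. Let $\psi$ be the projection of $\bar v\,\mone\{\|\bar v\|>2t\}$ onto the ball of radius $MF$ in the block. This ball contains $v$. On the event $\|\bar v-v\|\le t$, either $\bar v$ is kept and $\|v\|\ge t$, or it is discarded and $\|v\|\le3t$. Therefore
\begin{align}\label{eq:threshold}
\Ep\|\psi-v\|^2\le9\min\{\|v\|^2,t^2\}+Cn^{-3}.
\end{align}
In the next two steps, $\bar v$ is computed from an observation whose noise is multiplied by $3H^4$. We apply Theorem \ref{thm:general} to $\psi/(MF)$ for each fixed $X\in\mathcal D$ and then integrate over $X$. Since $e^{-H}\le n^{-3}$, this turns \eqref{eq:threshold} into \eqref{eq:block}. The construction in Appendix \ref{sec:general} involves only integrals and choices from finite sets, so the resulting coefficients can be taken measurable in $X$.

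\textbf{Step 2. Coefficient blocks.} Given $X$, the linear statistic $U:=n^{-1}\sum_iY_i\phi(X_i)$ is Gaussian with mean $\mu_X:=n^{-1}\sum_if(X_i)\phi(X_i)$. On $\mathcal D$, its variance is $O(\log n/n)$ and $|\mu_X|\lesssim s^{D/2}\log n$. Put
\[
\nu:=(\log n)^2\big(n^{-1/2}+s^{D/2}/k_0\big).
\]
On $\mathcal D$, add independent Gaussian noise to $U$ so that its conditional variance becomes $\nu^2$, and divide by $\nu$. The result has the form $\theta+\zeta$, with $\theta=\mu_X/\nu\in[-k_0,k_0]$. Thus Theorem \ref{thm:general} applies with $p=1$, $R=k_0$, and the integers in $[-k_0,k_0]$ as centers.

The preliminary estimator is $\bar v:=\nu(\theta+3H^4\zeta)\phi$. We have $\Ep[(f\phi)(X_1)^2]\lesssim1$ and $\sup|f\phi|\lesssim\sqrt n$. Bernstein's concentration inequality therefore gives $|\mu_X-\langle f,\phi\rangle|\lesssim n^{-1/2}\log n$ with probability at least $1-n^{-3}$. Together with the Gaussian tail bound, this verifies the hypothesis of Step 1 with $t=H^5\nu$. Finally, we average the polynomial over the added noise. The result has degree at most $k_0H^{24}$ in $Y$ and satisfies \eqref{eq:block}.

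\textbf{Step 3. Leaf blocks.} The vector $(Y_i/\sigma)_{X_i\in Q}$ has the form $\theta+\zeta$, where $\theta=(f(X_i)/\sigma)_{X_i\in Q}$. Take the centers $(g(X_i)/\sigma)_{X_i\in Q}$ for $g\in\mathcal G_Q$. There are at most $e^H$ of them. On $\mathcal D$, one of them is within $C\sqrt{\log n}\le H$ of $\theta$, and by \eqref{eq:scales2} all have norm at most $R:=k_0\log n$. Thus Theorem \ref{thm:general} applies, and the degree is at most $RH^{24}\le k_0(\log n)^{26}$.

For the preliminary estimator, let $\tilde Y_i=f(X_i)+\tilde\xi_i$ have noise level $\tilde\sigma:=3H^4\sigma$. Let $\hat g$ minimize $\sum_{X_i\in Q}(\tilde Y_i-g(X_i))^2$ over $\mathcal G_Q$, and let $\bar v$ be the projection of $\hat g$ onto the block. We verify the hypothesis of Step 1 with $t=H^5/\sqrt n$.

For $g\in\mathcal G_Q$, put $u_g:=(g-f)\mone_Q$ and
\[
Z_g:=\sum_{i\in[n]}\big(u_g(X_i)^2-2\tilde\xi_iu_g(X_i)\big).
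\]
Then $\hat g$ minimizes $Z_g$. Let $\lambda:=1/(4\tilde\sigma^2)$, so that $\lambda u_g^2\le1/2$ for large $n$. Integrating first over the noise gives
\begin{align*}
\Ep e^{-\lambda Z_g}&=\big(\Ep e^{-\lambda u_g(X_1)^2/2}\big)^n\le e^{-n\lambda\|u_g\|^2/4},\\
\Ep e^{\lambda Z_g}&=\big(\Ep e^{3\lambda u_g(X_1)^2/2}\big)^n\le e^{3n\lambda\|u_g\|^2}.
\end{align*}
The representative $g_0$ of the type of $f$ satisfies $\|u_{g_0}\|^2\lesssim1/n$. If $\|u_g\|>t$, then Markov's inequality and the Cauchy--Schwarz inequality give
\[
\Pr(Z_g\le Z_{g_0})\le\Ep e^{\lambda(Z_{g_0}-Z_g)/2}\lesssim e^{-n\lambda t^2/8}=e^{-H^2/(288\sigma^2)}.
\]
A union bound over $\mathcal G_Q$ shows that $\|\bar v-v\|\le\|u_{\hat g}\|\le t$ with probability at least $1-n^{-3}$. This proves \eqref{eq:block} for leaf blocks.

\subsection{Sum the errors}

Let $\hat f$ be the series estimator on $V_\rho$ plus $\mone_{\mathcal D}\sum\hat v$, where the sum runs over all blocks. Its degree is at most $k_0(\log n)^{26}$. The squared errors add by orthogonality. The space $V_\rho$ contributes $O(\rho^{-D}/n)$, and the event $\mathcal D^c$ contributes $O(n^{-3})$.

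Since $\alpha\ge1$, the boundary graphs of $f$ are Lipschitz, so they meet $O(s^{-d})$ dyadic cubes of side $s$. For these cubes we use the second entry of the minimum in \eqref{eq:block}. On every other cube, $f$ is uniformly within $O(s^\beta)$ of a polynomial of degree at most $\lfloor\beta\rfloor$. Each block of such a cube has $\|v\|^2\lesssim s^{2\beta+D}$. Summing over dyadic $s\in[\ell,\rho]$, we obtain
\begin{align*}
\Ep_f\|\hat f-f\|^2&\lesssim\frac{\rho^{-D}}n+\sum_s\Big\{s^{2\beta}+\Big(\frac{s^{-d}}n+\frac s{k_0^2}\Big)(\log n)^{14}\Big\}+n^{-2}\\
&\lesssim\Big(\frac{\rho^{-D}}n+\rho^{2\beta}+\frac{\ell^{-d}}n+\frac\rho{k_0^2}\Big)(\log n)^{14}.
\end{align*}
By \eqref{eq:scales1}, this is $O(r(\log n)^{14})$. \qed

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

In this section all constants are absolute, and $H$ is sufficiently large. By repeating a center, we may assume $N\ge2$. Put
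\begin{gather*}
L:=\lceil\log_2N\rceil\le2H,\qquad K:=16L^2(L+1)\le CH^3,\\
\tau:=H^6,\qquad B:=e^{H^8},\qquad m:=H^9,\qquad\eta:=e^{-H^{11}}.
\end{gather*}
The polynomials constructed below depend only on $H$, $R$, the centers and $\psi$. To analyze them, fix $\theta$ and an index $o\in[N]$ with $|\theta-c_o|\le H$. All functions are evaluated at $y=\theta+\zeta$, and $\|\cdot\|_q$ is the $L^q$ norm under the law of $\zeta$.

\subsection{Approximate a smoothed estimator near each center}

Let $S:=3H^4$, and define
\[
\bar\psi(y):=\Ep\,\psi\big(y+\sqrt{S^2-1}\,\zeta'\big).
\]
Its values lie in the unit ball. By Jensen's inequality,
\begin{align}\label{eq:jensen}
\|\bar\psi-v\|_2^2\le\Ep\|\psi(\theta+S\zeta)-v\|_{\mH}^2 .
\end{align}

\begin{lemma}\label{lem:local}
There are polynomials $P_1,\dots,P_N$ of degree at most $m$ such that
\[
\|P_i-\bar\psi\|_2\le2^{-m}\exp\Big(\frac{|\theta-c_i|^2}{2H^8}\Big),\qquad\|P_i\|_4\le e^{CH^{10}}.
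\]
\end{lemma}

\begin{proof}
Expand $\psi(c_i+Sz)=\sum_jg_j(z)$ into Hermite components. Each has norm at most $1$. By (H1),
\[
\bar\psi(c_i+z)=\sum_{j\ge0}S^{-j}g_j(z)
\]
in $L^2$ of the standard Gaussian measure. Let $P_i(c_i+z)$ be the sum over $j\le m$, and put $u:=\theta-c_i$. Taylor's formula and (H2) give
\begin{align}\label{eq:shift}
\big(\Ep\|g_j(u+\zeta)\|_{\mH}^2\big)^{1/2}\le\sum_{a=0}^j\binom ja^{1/2}\frac{|u|^a}{\sqrt{a!}} .
\end{align}
Multiply and divide the $a$-th term by $H^{4a}$ and apply the Cauchy--Schwarz inequality. The right side of \eqref{eq:shift} is then at most
\[
(1+H^8)^{j/2}e^{|u|^2/(2H^8)}\le(S/2)^je^{|u|^2/(2H^8)}.
\]
Hence the series also converges in $L^2$ of the shifted Gaussian measure. Its limit is still $\bar\psi$, because the two measures are equivalent. Summing over $j>m$ gives the first bound.

The right side of \eqref{eq:shift} is also at most $(1+|u|)^j$, and $|u|\le2e^H+H$. The second bound now follows from (H3).
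\end{proof}

\subsection{Isolate one index}

\begin{lemma}\label{lem:isolate}
Consider at most $N$ chains of sets $A_0\subset A_1\subset\dots\subset A_L\subset[N]$. There is a list $\mS$ of $16L(L+1)$ subsets of $[N]$ with the following property. For each of the chains with $A_0\ne\emptyset$, there are $l\in[L]$ and $E\in\mS$ such that
\[
\#(E\cap A_{l-1})=\#(E\cap A_l)=1 .
\]
\end{lemma}

\begin{proof}
For each $a\in[L+1]$, draw $16L$ independent random sets, each of which contains every index independently with probability $2^{-a}$. Fix a chain with $A_0\ne\emptyset$. Since $N\le2^L$, some $l$ satisfies $\#A_l\le2\#A_{l-1}$. Choose $a$ with $1/4<2^{-a}\#A_l\le1/2$. A set drawn with this $a$ has the required property with probability
\[
\#A_{l-1}\,2^{-a}(1-2^{-a})^{\#A_l-1}\ge\frac18\cdot\frac12 .
\]
The probability that all $16L$ such sets fail is at most $e^{-L}$. Since $Ne^{-L}<1$, some outcome works for all the chains.
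\end{proof}

We use the lemma through the product of $K$ factors
\begin{align}\label{eq:product}
\Pi(b):=\prod_{l\in[L]}\prod_{E\in\mS}\Big(1-\sum_{j\in E}b_{j,l}\Big).
\end{align}
Let $B'\ge1$. Say that an array $b=(b_{j,l})$ \textit{follows} a chain with bound $B'$ if all $|b_{j,l}|\le B'$ and
\[
|b_{j,l}-1|\le\eta B'\quad\text{for }j\in A_{l-1},\qquad|b_{j,l}|\le\eta B'\quad\text{for }j\notin A_l .
\]
If $b$ follows one of the chains in Lemma \ref{lem:isolate}, then
\begin{align}\label{eq:or}
\begin{aligned}
|\Pi(b)|&\le\eta(1+NB')^K&&\text{if }A_0\ne\emptyset,\\
|\Pi(b)-1|&\le\eta(1+NB')^K&&\text{if }A_L=\emptyset.
\end{aligned}
\end{align}
In the first case, the factor supplied by the lemma is at most $N\eta B'$ in absolute value, and every other factor is at most $1+NB'$. In the second case, every entry is at most $\eta B'$ in absolute value, and we expand the product.

\subsection{Construct a polynomial partition of unity}

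Let $u_{ij}:=(c_j-c_i)/|c_j-c_i|$, with $u_{ij}:=0$ if $c_i=c_j$. Put $U:=\max_{i,j}|\langle\zeta,u_{ij}\rangle|$.

\begin{lemma}\label{lem:partition}
There are real polynomials $W_1,\dots,W_N$ of degree at most $CRH^{23}$ such that $\|W_i\|_8\le2B$ and, on the event $\{U\le\tau/2\}$,
\[
|W_i|\le B,\qquad\Big|1-\sum_iW_i\Big|\le\eta B,\qquad|W_i|\le\eta B\quad\text{if }|c_i-c_o|>4\tau L^2 .
\]
\end{lemma}

\begin{proof}
Let $R':=4R+H^{12}$, and let $T$ be the step polynomial \eqref{eq:step}. Its degree is at most $CR'H^5$. Define the affine functions $z_{ij}(y):=\langle y-c_i,u_{ij}\rangle$. They satisfy
\begin{align}\label{eq:dist}
\max_jz_{ij}(c_o)=|c_o-c_i|,\qquad|z_{ij}(y)-z_{ij}(c_o)|\le H+U .
\end{align}
Below, $T$ is evaluated only at points $z_{ij}(y)-t$ with $0\le t\le4\tau L^2$. These points have absolute value at most $R'/2+U$. In Steps 1 and 2, the estimates are made on the event $\{U\le\tau/2\}$, where all these points lie in $[-R',R']$ and $H+U\le\tau$.

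\textbf{Step 1. Test the distance to one center.} Fix $i\in[N]$ and $\varrho\in\{4\tau L(l-1):l\in[L]\}$. For each $o'\in[N]$, consider the chain
\[
A_l(o'):=\{j:z_{ij}(c_{o'})>\varrho+4\tau(L-l)\},\qquad0\le l\le L .
\]
Apply Lemma \ref{lem:isolate} to these $N$ chains. Let $G_{i,\varrho}(y)$ be the product \eqref{eq:product} with
\[
b_{j,l}:=T\big(z_{ij}(y)-\varrho-4\tau(L-l)-2\tau\big).
\]
By \eqref{eq:dist}, the argument of $T$ is at least $\tau$ for $j\in A_{l-1}(o)$, and at most $-\tau$ for $j\notin A_l(o)$. Thus $b$ follows the chain of $o$ with bound $1$. Put $B_1:=(1+N)^K\le e^{CH^4}$. Then $|G_{i,\varrho}|\le B_1$, and \eqref{eq:or} and \eqref{eq:dist} give
\begin{align}\label{eq:gate}
\begin{aligned}
|G_{i,\varrho}-1|&\le\eta B_1&&\text{if }|c_o-c_i|\le\varrho,\\
|G_{i,\varrho}|&\le\eta B_1&&\text{if }|c_o-c_i|>\varrho+4\tau L .
\end{aligned}
\end{align}

\textbf{Step 2. Combine the tests.} For each $o'\in[N]$, consider the chain
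\[
A'_l(o'):=\{i:|c_{o'}-c_i|\le4\tau Ll\},\qquad0\le l\le L .
\]
Its first set contains $o'$. Apply Lemma \ref{lem:isolate} to these chains, and put $b'_{i,l}:=G_{i,4\tau L(l-1)}$. By \eqref{eq:gate}, $b'$ follows the chain of $o$ with bound $B_1$.

Enumerate the factors of $\Pi(b')$ as $1-Z_a$ for $a\in[K]$, where $Z_a=\sum_{i\in E_a}b'_{i,l_a}$. Define
\[
W_i:=\sum_{a:\,i\in E_a}b'_{i,l_a}\prod_{a'<a}(1-Z_{a'}).
\]
The sum over $i$ telescopes:
\[
\sum_iW_i=\sum_aZ_a\prod_{a'<a}(1-Z_{a'})=1-\Pi(b').
\]
We have $K(1+NB_1)^K\le e^{CH^7}\le B$. Hence $|W_i|\le B$, and \eqref{eq:or} gives $|1-\sum_iW_i|\le\eta B$. If $|c_i-c_o|>4\tau L^2$, then $|b'_{i,l}|\le\eta B_1$ for every $l$, so $|W_i|\le\eta B$.

\textbf{Step 3. Bound the degree and the moments.} As a polynomial in the values of $T$, each $W_i$ has degree at most $K^2$, and the absolute values of its coefficients sum to at most $B$. Its degree in $y$ is therefore at most $CK^2R'H^5\le CRH^{23}$.

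If $U\le R'/2$, all values of $T$ lie in $[0,1]$, and so $|W_i|\le B$. In general, \eqref{eq:bern} bounds each value of $T$ by
\[
(1+2U/R')^{\deg T}\le e^{CH^5U}.
\]
Thus $|W_i|^8\le B^8e^{\lambda U}$, where $\lambda=C'H^{11}$. Since $R'\ge H^{12}$,
\[
\Ep\big[e^{\lambda U}\mone\{U>R'/2\}\big]\le e^{-\lambda R'/2}\,\Ep e^{2\lambda U}\le2N^2e^{2\lambda^2-\lambda R'/2}\le1 .
\]
It follows that $\Ep|W_i|^8\le2B^8$.
\end{proof}

\subsection{Join the local polynomials}

Define $P:=\sum_iW_iP_i$. Its degree is at most $CRH^{23}+m\le RH^{24}$, and
\[
P-\bar\psi=\sum_iW_i(P_i-\bar\psi)-\Big(1-\sum_iW_i\Big)\bar\psi .
\]
Consider first the event $\{U\le\tau/2\}$. If $|c_i-c_o|\le4\tau L^2$, then $|\theta-c_i|\le17H^8$, and we use $|W_i|\le B$ with the first bound of Lemma \ref{lem:local}. For the other indices, we use $|W_i|\le\eta B$ with the second bound. This gives
\begin{align*}
\big\|(P-\bar\psi)\mone\{U\le\tau/2\}\big\|_2&\le NB\,2^{-m}e^{CH^8}+N\eta Be^{CH^{10}}+\eta B\\
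&\le2^{-H^9}e^{C'H^8}+e^{C'H^{10}-H^{11}}.
\end{align*}
For the complementary event, $\Pr(U>\tau/2)\le2N^2e^{-H^{12}/8}$. H\"older's inequality with exponents $8$, $4$ and $8$ gives
\[
\big\|(P-\bar\psi)\mone\{U>\tau/2\}\big\|_2\le\Big(1+\sum_i\|W_i\|_8\|P_i\|_4\Big)\Pr(U>\tau/2)^{1/8}\le e^{CH^{10}-H^{12}/64}.
\]
For $H\ge H_0$, these two bounds imply $\|P-\bar\psi\|_2^2\le e^{-H}/2$. Together with \eqref{eq:jensen}, we conclude that
\[
\|P-v\|_2^2\le2\|\bar\psi-v\|_2^2+2\|P-\bar\psi\|_2^2\le2\,\Ep\|\psi(\theta+3H^4\zeta)-v\|_{\mH}^2+e^{-H}.
\]
\qed

\end{document}
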